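# Deciding every fixed first-order insecurity property in NP for a bounded number of sessions. Application to key cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of sessions is bounded, the executions of a cryptographic protocol are described by deducibility constraint systems. Comon-Lundh, Cortier and Zălinescu reduce these systems to solved forms. By three separate arguments, they obtain NP procedures for key cycles, for Boolean combinations of equations, and for linear constraints on timestamps.

We prove that the existence of an attack is in NP for *every fixed first-order property*. Quantifiers range over all messages, need no guard, and may alternate freely. The atoms are equality, membership in regular tree languages, protocol events, linear inequalities on timestamps, and the intruder's knowledge at any step. The result holds for every fixed subterm deduction system, under the usual monotonicity and origination conditions, and an attack may consist of any fixed number of executions. For the Dolev–Yao rules with atomic symmetric keys, the key-cycle predicates may be used as further atoms.

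We also show that the problem is non-elementary if the property is part of the input. Without monotonicity, fixed properties are hard for every level of the polynomial hierarchy. Without origination, a fixed property can be undecidable.

## 1. Introduction

Cryptographic protocols must work on networks where an intruder can read, block and forge messages. Symbolic verification represents messages by terms and the intruder by deduction rules. Even a bounded number of sessions then has infinitely many executions, because forged messages have no size limit. Nevertheless, finding an attack on secrecy is NP-complete [Rusinowitch and Turuani 2003], and the executions are conveniently described by deducibility constraints [Millen and Shmatikov 2001].

**From solved forms to first-order properties.** Comon-Lundh, Cortier and Zălinescu [2010], cited below as CCZ, define an insecurity property to be a first-order formula on executions. They show that a constraint system simplifies, in non-deterministic polynomial time, to solved forms that together retain all its solutions. A property is thus in NP once it has an efficient procedure on solved forms. That procedure has to be found anew for each property. CCZ supply it for key cycles, for quantifier-free formulas over equality, and for timed constraints. They leave further properties, and combinations of properties, to future work.

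Our main result, Theorem 4.1, gives the NP bound for all fixed first-order properties at once. The property and the intruder's subterm deduction system are fixed, and the constraint systems are the input. The property may quantify over all messages, including those that occur nowhere in the execution. Under its quantifiers it may use the intruder's knowledge at each step, events, regular message formats, and linear arithmetic on time.

The proof has two parts. First, the truth of a property depends only on the terms at bounded depth inside the instances of the protocol's subterms. Each such term is labelled with an automaton state and with the step at which it becomes deducible. The depth does not depend on the protocol, although the number of labels does. The same argument evaluates the property on a given execution in polynomial time. Second, every execution can be shrunk to polynomial size without changing this labelled part.

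**Application to key cycles.** Computational soundness theorems often assume that no key cycle, such as $\mathrm{enc}(k,k)$, is produced [Abadi and Rogaway 2002]. In the setting of CCZ, with atomic symmetric keys, our shrinking preserves both the presence and the absence of cycles, for all the notions they consider. These predicates can therefore be added to the logic (Theorem 5.1). The three NP bounds of CCZ, and the NP bound for their Boolean combinations, become special cases (Corollary 6.1).

**Related work.** Avanesov et al. [2012] decide constraints with negation for subterm deduction systems, extending work on the logic PS-LTL [Corin et al. 2005]. The variables of their negative constraints must be instantiated by the execution, so they cannot be universally quantified. Ramanujam et al. [2022] prove an NP bound for protocols that exchange existentially quantified equalities. For positive constraints, the NP bound survives without monotonicity and origination [Avanesov et al. 2011]. Section 7 shows that first-order properties behave differently.

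Richer decidable logics are also known. Schnoor [2012] treats strategic and epistemic properties. Rakotonirina et al. [2024] decide hyperproperties in which quantification over messages is guarded. These logics alternate quantifiers over strategies or executions, which ours does not. To our knowledge, no NP bound was known for unguarded, alternating quantification over messages.

Several of our tools are classical. The first-order theory of terms with regular constraints is decidable [Comon and Delor 1994]; what we need in addition is uniformity over executions and a polynomial bound. We use back-and-forth arguments with bounded witnesses as in Ferrante and Rackoff [1979], in the spirit of collapse results for constraint databases [Benedikt and Libkin 2000]. Shrinking the parts of an attack that the intruder built is the idea of Rusinowitch and Turuani [2003].

**Outline of the paper.** Sections 2 and 3 give the model and the logic. Section 4 proves the main theorem. Section 5 treats key cycles, and Section 6 authentication and timestamps. Section 7 examines the hypotheses, and Section 8 concludes.

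## 2. Messages and intruder capabilities

### 2.1 Syntax

Terms are built from variables, names, and a finite signature $\mathcal F$. The names are divided into finitely many infinite *classes*. One class, $\mathsf{Time}$, is either $\mathbb Z$ or $\mathbb Q$, and its members are called *numbers*. Each function symbol and each class is either *public* or *private*.

The term $f(t_1,\dots,t_k)$ has *head* $f$ and *children* $t_1,\dots,t_k$. A name is its own head and has no children. We write $\mathit{St}(t)$ for the set of subterms of $t$ and $\mathcal V(t)$ for its set of variables, and likewise for sets of terms. The root of a term has depth $0$. Algorithms represent terms as directed acyclic graphs (DAGs) and numbers in binary.

A set of ground terms is *regular* if it is recognized by a finite deterministic bottom-up automaton in which, with finitely many exceptions, the state of a name depends only on its class.

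### 2.2 Intruder capabilities

For a set $G$ of ground terms, $\mathrm{Gen}(G)$ is the least superset of $G$ closed under *composition*: it contains every term whose head is public and whose children it contains.

A *subterm deduction system* also has finitely many *decomposition rules* $l_1,\dots,l_k\to l_0$. Here the $l_j$ contain no names, and $l_0$ is a subterm of one of $l_1,\dots,l_k$. The set $\mathrm{Der}(T)$ of terms *deducible* from $T$ is the closure of $T$ under composition and under the ground instances of these rules. We fix such a system, and an integer $d$ larger than the depth of every position in its rules.

The *Dolev–Yao rules* of CCZ are an example. The symbols $\langle\cdot,\cdot\rangle$, $\mathrm{enc}$, $\mathrm{enca}$ and $\mathrm{sign}$ are public, $\mathrm{priv}$ is private, and the decomposition rules are
$$\langle x,y\rangle\to x,\qquad \langle x,y\rangle\to y,\qquad \mathrm{enc}(x,y),\,y\to x,\qquad \mathrm{enca}(x,y),\,\mathrm{priv}(y)\to x,$$
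and optionally $\mathrm{sign}(x,y)\to x$.

The next two lemmas are standard.

**Lemma 2.1.** *Let $l_1,\dots,l_k\to l_0$ be a rule and $\theta$ a ground substitution with $l_1\theta,\dots,l_k\theta\in\mathrm{Gen}(G)$ and $l_0\theta\notin\mathrm{Gen}(G)$. Each premise $l_j$ is built by public symbols from variables $x$ with $x\theta\in\mathrm{Gen}(G)$ and from terms $g$ with $g\theta\in G$. Moreover, $l_0$ is a subterm of one of these terms $g$.*

*Proof.* Descend from the root of $l_j$, stopping at variables and at subterms whose instance is in $G$. A member of $\mathrm{Gen}(G)\setminus G$ has a public head and children in $\mathrm{Gen}(G)$. Hence all visited positions have instances in $\mathrm{Gen}(G)$. The occurrence of $l_0$ is therefore not visited, so it lies below one of the terms $g$. ∎

**Lemma 2.2.** *For ground $t$ and finite non-empty ground $T$, whether $t\in\mathrm{Der}(T)$ is decidable in polynomial time.*

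*Proof.* Membership in $\mathrm{Gen}(G)$ is tested bottom-up. Start with $G=T$. While there is a rule instance as in Lemma 2.1 whose variables take values in $\mathit{St}(T)$, add its conclusion to $G$. That conclusion is in $\mathit{St}(T)$, so the loop takes polynomial time.

Suppose that some instance as in Lemma 2.1 remains at the end. Its variables with values outside $\mathit{St}(T)$ do not occur in the terms $g$. Reassigning them to a member of $T$ keeps the premises in $\mathrm{Gen}(G)$ and leaves the conclusion unchanged, so the loop would not have stopped. Hence $\mathrm{Der}(T)=\mathrm{Gen}(G)$. ∎

## 3. Deducibility constraint systems and security properties

### 3.1 Deducibility constraint systems

**Definition 3.1.** A *constraint system* is a sequence $T_1\Vdash u_1,\dots,T_n\Vdash u_n$ with $n\ge1$, where the $u_i$ are terms and the $T_i$ are finite non-empty sets of terms, such that:

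1. (*Monotonicity*) $T_1\subseteq\dots\subseteq T_n$;
2. (*Origination*) $\mathcal V(T_i)\subseteq\mathcal V(\{u_1,\dots,u_{i-1}\})$ for every $i$.

A ground substitution $\sigma$ is a *solution* if $u_i\sigma\in\mathrm{Der}(T_i\sigma)$ for every $i$.

These are the systems of CCZ, written in order. Each scheduling of finitely many sessions gives such a system: $u_i$ is the pattern expected at the $i$-th reception, and $T_i$ is what the intruder has seen by then. An NP algorithm can guess the scheduling, so we take the systems as input.

Fix an integer $p\ge1$ and finitely many *event symbols*, each with an arity, possibly $0$.

**Definition 3.2.** A *scenario* consists of:

- constraint systems $C_1,\dots,C_p$;
- for each event symbol, a finite list of tuples of terms;
- a conjunction $\Theta$ of linear inequalities, strict or not, with rational coefficients.

Every variable must occur in one of the systems. A *solution* of the scenario is a common solution of $C_1,\dots,C_p$ that maps the variables of $\Theta$ to numbers satisfying $\Theta$.

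The usual case is $p=1$. Larger values of $p$ allow several executions to be compared. The lists can record sent and received messages, the memories of agents, or their claims.

### 3.2 Security properties

**Definition 3.3.** A *property* is a first-order formula whose quantifiers range over all ground terms. Its atoms, interpreted relative to a solution $\sigma$ of a scenario, are:

- $t=t'$, and $t\in L$ for a regular set $L$;
- linear inequalities with integer coefficients, which are false unless all their arguments are numbers;
- $\mathsf{Ev}(\bar t)$ for an event symbol $\mathsf{Ev}$, which holds if $\bar t=\bar v\sigma$ for a tuple $\bar v$ listed for $\mathsf{Ev}$;
- $\mathsf K_j(i,t)$ for $1\le j\le p$, which holds if $i$ is the index of a constraint $T_i\Vdash u_i$ of $C_j$ and $t\in\mathrm{Der}(T_i\sigma)$.

An *attack* for a closed property $\phi$ is a solution under which $\phi$ is true.

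Both arguments of $\mathsf K_j$ may be quantified. We omit $j$ when $p=1$.

**Example 3.4.** Let $\mathsf{Accept}(i,u,t)$ record that $u$ is accepted at step $i$ and time $t$. The following property says that someone is accepted although every certificate for him that the intruder can produce has expired:
$$\exists i,u,t\ \Big(\mathsf{Accept}(i,u,t)\wedge\forall v,t'\ \big(\mathsf K(i,\mathrm{sign}(\langle u,\langle v,t'\rangle\rangle,\mathrm{priv}(s)))\to t'+30<t\big)\Big).$$
The next formula says that at step $i$ she can answer every challenge of format $L$ that she can build:
$$\forall v\ \big(v\in L\wedge\mathsf K(i,v)\to\exists w\ \mathsf K(i,\mathrm{enc}(\langle v,w\rangle,k))\big).$$
The variables $v,w,t'$ are not instantiated by the execution.

## 4. Simplifying the solutions of constraint systems

**Theorem 4.1.** *Fix a subterm deduction system, the number $p$, the event symbols, and a closed property $\phi$. Deciding whether a given scenario has an attack for $\phi$ is in NP.*

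For the Dolev–Yao rules with private names, the problem is NP-hard already when $\phi$ is $\mathbf{true}$ [Rusinowitch and Turuani 2003].

In this section, a *constant* may depend on the data fixed in the theorem, but not on the scenario or its solution.

### 4.1 Colours and similarity

Take one deterministic automaton, with state set $Q$, that recognizes all the regular sets in $\phi$. Write $h(t)$ for the state of $t$. We arrange that $h(t)$ also tells whether $t$ is a name, and if so, of which class.

Let $S$ consist of all subterms of the scenario, the indices of its constraints, and the names mentioned in $\phi$ or treated exceptionally by the automaton. Given a solution $\sigma$, a term is *active* if it is $v\sigma$ for a non-variable $v\in S$. Let $A$ be the set of active terms. When one system of the scenario is under discussion, we put
$$\Delta_i=\mathrm{Der}(T_i\sigma),\qquad \Delta_0=\emptyset,\qquad A_i=\{v\sigma\mid v\in\mathit{St}(T_i)\text{ is not a variable}\}\subseteq A.$$
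Primed symbols refer to a second substitution $\sigma'$.

The following lemma is a familiar consequence of origination; compare Lemma 3 of Avanesov et al. [2012].

**Lemma 4.2.** *If $s\notin A_i$ is a subterm of some $t\in\Delta_i$, then $s$ has a public head and its children are in $\Delta_i$.*

*Proof.* We use induction on $i$, and then on the derivation of $t$. If $t\in T_i\sigma$, then $s$ is a subterm of $x\sigma$ for some $x\in\mathcal V(T_i)$. By origination it is a subterm of $u_j\sigma\in\Delta_j$ for some $j<i$. Since $A_j\subseteq A_i$ and $\Delta_j\subseteq\Delta_i$, the induction hypothesis applies. If $t$ is obtained by composition and $s=t$, the claim is immediate. In all other cases $s$ is a subterm of a premise. ∎

The *level* $\lambda(t)$ of a ground term is the least $i$ with $t\in\Delta_i$, or $\infty$ if there is none. Lemma 4.2 gives two facts about a non-active term $s$.

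- **(L1)** If the head of $s$ is private, then $\lambda(s)=\infty$. Otherwise $\lambda(s)$ is the largest level of a child of $s$, or $1$ if there are no children.
- **(L2)** If $s\in\mathit{St}(t)$, then $\lambda(s)\le\lambda(t)$.

The *colour* $\chi(t)$ consists of $h(t)$ and the levels of $t$ in the $p$ systems. There are polynomially many colours. By (L1), a non-active term $f(t_1,\dots,t_k)$ has colour $f^\chi(\chi(t_1),\dots,\chi(t_k))$, for a function $f^\chi$ that does not depend on $\sigma$. The colour of a non-active name is determined by its state.

A *form* is an expression $e=\sum\alpha_ix_i+\beta$ with integer coefficients. Its *weight* is $\sum|\alpha_i|+|\beta|$. For tuples of numbers, write $\bar c\equiv_r\bar c'$ if $e(\bar c)$ and $e(\bar c')$ have the same sign (negative, zero or positive) for all forms of weight at most $r$. Over $\mathbb Z$, we also require $c_i\equiv c'_i\pmod{r!}$ for all $i$.

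For a tuple $\bar a$ of ground terms, let $B_r=B_r(\sigma,\bar a)$ be the set of terms that occur at depth at most $r$ in a member of $S\sigma$ or of $\bar a$.

**Definition 4.3.** Let $\sigma,\sigma'$ be solutions of the same scenario, and let $r\ge2$. An *$r$-similarity* from $(\sigma,\bar a)$ to $(\sigma',\bar a')$ is an injective map $\iota$ from $B_r$ to ground terms such that:

- **(S1)** $\iota(v\sigma)=v\sigma'$ for $v\in S$, and $\iota\bar a=\bar a'$;
- **(S2)** $\iota f(t_1,\dots,t_k)=f(\iota t_1,\dots,\iota t_k)$ whenever $f\in\mathcal F$ and $f(t_1,\dots,t_k)\in B_{r-1}$;
- **(S3)** $\chi'(\iota t)=\chi(t)$ for $t\in B_r$;
- **(S4)** $\bar c\equiv_r\iota\bar c$, where $\bar c$ lists the numbers in $B_r$.

If such a map exists for empty tuples, $\sigma$ and $\sigma'$ are *$r$-similar*.

A similarity sends names to names and other terms to other terms. Hence it maps $B_j$ onto $B'_j$ for $j\le r$, and it maps $A$ onto $A'$. Inverses and composites of $r$-similarities are $r$-similarities.

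**Theorem 4.4.**

1. *(Invariance) There is a constant $r$ such that $r$-similar solutions agree on $\phi$.*
2. *(Evaluation) Given a scenario and a solution, the truth of $\phi$ is decidable in polynomial time.*
3. *(Small solutions) For every constant $r\ge2$, each solution is $r$-similar to a solution with $O(|S|^4)$ distinct subterms, whose names have polynomial length.*

Items 1 and 2 are proved in Sections 4.2–4.4, and item 3 in Section 4.5.

### 4.2 Copying terms from one solution to another

The first lemma is the usual independence of disequations [Colmerauer 1984].

**Lemma 4.5.** *Let $W$ be a finite set of terms and $y$ a variable. At most $|W|^2$ ground terms $t$ make the substitution $\{y\mapsto t\}$ non-injective on $W$.*

*Proof.* Take two distinct members of $W$ and a topmost position where their symbols differ. If the substitution identifies them, one has $y$ there, and the other has a term $w\ne y$ with $t=w\{y\mapsto t\}$. Comparing sizes shows that $y$ does not occur in $w$. So $t=w$. ∎

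The second lemma is the test-point argument of Cooper [1972] and Ferrante and Rackoff [1979]. We need its bound to be independent of the length of the tuples.

**Lemma 4.6.** *For every $r\ge2$ there is $r^+\ge r$ with the following property. If $\bar c\equiv_{r^+}\bar c'$, then for every number $b$ there is a number $b'$ with $\bar cb\equiv_r\bar c'b'$. One can take $b'=e(\bar c')/\alpha$, where $e$ has weight at most $r^+$ and $\alpha$ is an integer with $1\le\alpha\le r^+$.*

*Proof.* Call $e(\bar c)/\alpha$ *critical* if $e$ has weight at most $r$ and $1\le\alpha\le r$. Given $\bar c$, the $\equiv_r$-class of $\bar cb$ depends only on the position of $b$ among the critical points and, over $\mathbb Z$, on $b\bmod r!$.

Over $\mathbb Q$, we may thus assume that $b$ is a critical point, the midpoint of two, or at distance $1$ from one. Over $\mathbb Z$, shifting by multiples of $r!$, we may assume that $b$ is within $r!$ of a critical point. In both cases $b=e(\bar c)/\alpha$, where $\alpha\ge1$ and the weight of $e$ are bounded by some $m$ depending only on $r$.

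Put $r^+=m\cdot r!$ and $b'=e(\bar c')/\alpha$. A form of weight at most $r$ in $\bar cb$, multiplied by $\alpha$, becomes a form of weight at most $rm$ in $\bar c$. So signs are preserved. Over $\mathbb Z$, we have $e(\bar c')\equiv\alpha b\pmod{\alpha\, r!}$, so $b'$ is an integer congruent to $b$ modulo $r!$. ∎

Now let $\iota$ be an $R$-similarity, let $z\le R$, and let $A\subseteq U\subseteq B_{R-z}$. Let $Z$ be a set of at most $z$ ground terms, disjoint from $U$. A member of $Z$ that is not a name is *open* if all its children are in $U\cup Z$, and *pending* otherwise. Let $\nu$ be an injective, state-preserving map on the names in $B_R\cup Z$ that agrees with $\iota$ on those in $B_R$.

**Lemma 4.7.** *Suppose that for each pending $t$ we are given more than $|U\cup Z|^2$ terms whose colour under $\sigma'$ is $\chi(t)$. Then there is an injective, colour-preserving map $\kappa$ on $U\cup Z$ that agrees with $\iota$ on $U$ and with $\nu$ on names, commutes with the head of each open term, and sends each pending term to one of the given terms.*

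*Proof.* For $t\in U\cup Z$, define a term $\hat t$ as follows.

- If $t\in U$, then $\hat t=\iota t$.
- If $t\in Z$ is a name, then $\hat t=\nu t$.
- If $t=f(t_1,\dots,t_k)$ is open, then $\hat t=f(\hat t_1,\dots,\hat t_k)$.
- If $t$ is pending, then $\hat t$ is a new variable $y_t$.

Let $\delta(t)\le z$ be the largest number of terms in a chain of open terms that starts at $t$ and passes from parent to child. Thus $\delta(t)=0$ if $t$ is not open. We claim that
$$w\in B_{R-\delta(t)}\ \text{ and }\ \hat t=\iota w\quad\Longrightarrow\quad t=w.$$
If $t$ is in $U$ or is a name, this follows from the injectivity of $\iota$ or $\nu$. If $t$ is pending, the premise is false. If $t=f(t_1,\dots,t_k)$ is open, then $w\in B_{R-1}$ is not a name. By (S2), $w=f(w_1,\dots,w_k)$ with $\iota w_j=\hat t_j$. Since $w_j\in B_{R-\delta(t_j)}$, induction gives $w_j=t_j$.

It follows that $t\mapsto\hat t$ is injective. Indeed, suppose $\hat s=\hat t$. If one of $s,t$ is in $U$, the claim applies. Otherwise both are names, both are pending, or both are open. The first two cases are immediate, and the third follows by induction on the children.

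Instantiate the variables $y_t$ one at a time by the given terms, keeping injectivity by Lemma 4.5. Let $\kappa$ be the resulting map. Since $\kappa A=A'$, no member of $\kappa Z$ is active. Colours are preserved on $U$ and on pending terms by assumption. By (L1) and induction, they are preserved on the names and open terms of $Z$ as well. ∎

### 4.3 Colours with infinitely many terms

The *rank* of an active term is $0$. The rank of any other ground term is $1$ plus the largest rank of a child, or $1$ if it has no children. A term is *high* if its rank exceeds $|Q|$.

Let $X$ be the set of colours of terms of rank at most $|Q|+1$. Let $Y_0$ be the set of colours of terms of rank exactly $|Q|+1$. Let $Y$ be the least superset of $Y_0$ that contains $f^\chi(c_1,\dots,c_k)$ whenever all $c_j$ are in $X\cup Y$ and at least one is in $Y$. Finally, let the constant $z_0\ge2$ bound the number of positions of depth at most $|Q|$ in a term.

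**Lemma 4.8.**

1. *The colour of every high term is in $Y$.*
2. *Given $N$, one can compute $Y$, and $N$ distinct terms of each colour in $Y$, in time polynomial in $N$ and in the sizes of the scenario and $\sigma$.*
3. *Two $z_0$-similar solutions have the same set $Y$.*

*Proof.* (1) A term of rank greater than $|Q|+1$ is non-active and has a high child. The claim follows by induction on rank.

(2) Let $\eta$ be the largest height of an active term. A *pump* for a colour $c$ consists of a ground term $s$ and one-hole contexts $F,P$, with $P$ non-trivial, such that $F[P^j[s]]$ has colour $c$ for all $j>\eta$. These terms are distinct, so it suffices to compute a pump for each colour in $Y$.

Let $t$ have rank $|Q|+1$. Some path from its root consists of $|Q|+1$ non-active terms, and two of them have the same state. So $t=F[P[s]]$, where $h(P[s])=h(s)$ and all terms on the path to $s$ are non-active. We claim that $P^j[s]$ has the colour of $P[s]$ for all $j\ge1$.

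The states agree. In each system, (L2) gives $\lambda(P^j[s])\ge\lambda(P[s])$. Conversely, suppose $\lambda(P[s])=i<\infty$. By (L1), the symbols on the path to the hole of $P$ are public, and $s$ and the terms branching off that path are in $\Delta_i$. Hence $P^j[s]\in\Delta_i$, which proves the claim.

For $j>\eta$, every term containing $P^j[s]$ is too tall to be active. Applying (L1) along $F$ gives $\chi(F[P^j[s]])=\chi(t)$. So we have a pump for $\chi(t)$.

Class-preserving permutations of the names that do not occur in $S\sigma$ preserve rank and colour. Up to such permutations, there are polynomially many terms of rank at most $|Q|+1$. Enumerating them and using Lemma 2.2, we obtain a representative of each colour in $X$ and a pump for each colour in $Y_0$.

Now saturate according to the definition of $Y$. To obtain a pump for $f^\chi(c_1,\dots,c_k)$, take a pump for an argument colour in $Y$ and replace its context $F$ by $f(\dots,F,\dots)$. Use representatives of the other colours as the remaining arguments. The new root is too tall to be active, so this is a pump. Its term with $j=\eta+1$ serves as a representative.

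Each colour receives a pump at most once. Each step lengthens the path to the hole by one and shares all terms off that path. The computation is therefore polynomial on DAGs.

(3) Let $t$ have rank at most $|Q|+1$. Apply Lemma 4.7 with $U=A$, letting $Z$ consist of the non-active terms reached from $t$ through non-active terms only. Then $|Z|\le z_0$ and nothing is pending. A suitable $\nu$ exists because the classes are infinite. The term $\kappa t$ has the same colour and rank as $t$. Thus $X\subseteq X'$ and $Y_0\subseteq Y_0'$. By symmetry both inclusions are equalities, so $Y=Y'$. ∎

### 4.4 Invariance and evaluation

**Lemma 4.9.** *For every constant $r\ge2$ there is a constant $R$ with the following property. If there is an $R$-similarity from $(\sigma,\bar a)$ to $(\sigma',\bar a')$, then for every ground term $b$ there are a term $b'$ and an $r$-similarity from $(\sigma,\bar ab)$ to $(\sigma',\bar a'b')$. Moreover, $b'$ can be chosen from a set computable in polynomial time from the scenario, $\sigma'$ and $\bar a'$.*

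*Proof.* Throughout, $B_j$ means $B_j(\sigma,\bar a)$. Let $W$ be the least set that contains the subterms of $b$ at depth at most $r$, and contains the children of each of its members that is neither active nor high. Ranks decrease along these additions, so every member of $W$ occurs in $b$ at depth at most $r+|Q|$. Thus $|W|\le z$ for a constant $z$.

Choose $R$ at least $r+2z$, at least $z_0$, and at least the $z$-fold iterate of $r\mapsto r^+$. Let $\iota$ be the given $R$-similarity.

Let $U$ be the least superset of $B_r$ that contains the children of each of its members occurring in $b$ at depth less than $r$. Only members of $W$ are added, so
$$U\subseteq B_{r+z}\subseteq B_{R-z}.$$
Put $Z=W\setminus U$. Every pending term is high, by the definition of $W$. By Lemma 4.8, its colour is in $Y=Y'$ and is the colour of infinitely many terms under $\sigma'$.

Next extend $\iota$ from the names in $B_R$ to those in $Z$. For the new numbers, apply Lemma 4.6 at most $z$ times. Send the other new names to distinct names of the same class outside $B'_R$. The resulting map $\nu$ preserves $\equiv_r$, and is injective because $r\ge2$. It preserves states because neither the new names nor their images are in $S$.

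Lemma 4.7 now gives a map $\kappa$. Put $b'=\kappa b$. The restriction of $\kappa$ to $B_r(\sigma,\bar ab)$ satisfies (S1), (S3) and (S4). For (S2), let $t\in B_{r-1}(\sigma,\bar ab)$ not be a name. Either $t$ is open, or $t$ and its children are in $U$, where $\kappa=\iota$. In both cases (S2) holds.

Finally, $b'$ is a DAG with at most $z$ new nodes over the following pool:

- the members of $B'_R$;
- $z$ fresh names of each class other than $\mathsf{Time}$;
- the numbers obtained from those in $B'_R$ by at most $z$ rounds of the operations in Lemma 4.6;
- $(|B'_R|+z)^2+1$ terms of each colour in $Y'$.

This pool is computable in polynomial time, by Lemma 4.8. Since $z$ is constant, so is the set of all such DAGs. ∎

*Proof of Theorem 4.4(1) and (2).* By adding quantified variables, we may assume that function symbols and names occur in $\phi$ only in atoms $y=f(\bar y)$ and $y=a$, and that all other atoms have variables as arguments. We prove two statements for each subformula $\psi(\bar y)$, by induction:

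- for some constant $r$, an $r$-similarity from $(\sigma,\bar a)$ to $(\sigma',\bar a')$ implies that $\psi(\bar a)$ holds under $\sigma$ exactly when $\psi(\bar a')$ holds under $\sigma'$;
- $\psi(\bar a)$ can be evaluated in time polynomial in the sizes of the scenario, $\sigma$ and $\bar a$.

Equations and event atoms are preserved by (S1), (S2) and injectivity. Regular atoms are preserved by (S3). So are the atoms $\mathsf K_j$, since a similarity fixes the indices of the constraints. Inequalities are preserved by (S3) and (S4) once $r$ is at least their weight. Inverse similarities give the converse implications. All atoms can be evaluated in polynomial time, using Lemma 2.2.

Boolean connectives are immediate. For $\exists y\,\psi$, invariance follows from Lemma 4.9, applied in both directions. For evaluation, apply that lemma to the identity similarity. If there is a witness for $y$, there is one in the computed set, and we try all its members. The depth of this recursion is constant. ∎

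### 4.5 Small solutions

Fix a solution $\sigma$ and a constant $r$. We may increase $r$ so that $r\ge\max(d,2)$. The tuple $\bar a$ is now empty.

Every non-active subterm of $S\sigma$ lies inside the value of a variable, and hence inside a deducible term of some system. By Lemma 4.2 its head is public.

Consider any one system, and a non-active $t\in B_r$ with $\lambda(t)>1$. By (L1), $t$ has a child of the same level. Descending until we meet an active term, we find a non-active subterm of $t$ with an active child of level $\lambda(t)$. Choose one such subterm and call it the *witness* of $t$ for that system.

Let $V$ consist of $B_r$ and all the witnesses. Then $|V|=O(|S|)$.

The *cap* of $t\in V$ is the tree of $t$ cut at its topmost proper subterms that belong to $V$. These subterms become *holes*, each labelled by the term it replaces. The remaining positions are *nodes*.

In any tree with such holes, the state of a node is computed by filling the holes with their labels. A *direction* is a pair $(f,j)$, meaning a move to the $j$-th argument of $f$. The *route* of a position is the set of directions on the path to it from the root. The *type* of a node consists of its state and its route. The number of types is constant. Routes will be used in Section 5.

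A *variant* of a cap is a tree with holes such that:

- its root has the same head and state as that of the cap, and the same holes as children;
- the head of each of its nodes is the head of some node of the cap;
- its holes give the same set of pairs (label, route) as those of the cap.

A *repetition* is a pair of nodes of the same type, one strictly below the other. It never involves the root, which is the only node with an empty route.

**Lemma 4.10.** *A cap with a repetition has variants $H_1,H_2,\dots$, where $H_j$ has size $O(j|V|)$. For any assignment of ground terms to the labels, these variants yield pairwise distinct terms.*

*Proof.* Take a smallest variant $H$ with a repetition $o_1,o_2$. Mark these two nodes. For each pair (label, route) that occurs, also mark the parent of one hole giving that pair. There are $O(|V|)$ marks. Let $M(o)$ be the set of marked nodes at or below $o$.

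No repetition $o,o'$, with $o'$ below $o$, satisfies $M(o)=M(o')$. Otherwise we could replace the subtree at $o$ by the subtree at $o'$. This keeps all marked nodes and their holes, and changes no remaining state or route. It would give a smaller variant with a repetition.

The non-empty sets $M(o)$ are pairwise nested or disjoint, so there are $O(|V|)$ of them. The nodes sharing one such set lie on a branch and have distinct types, so their number is bounded by a constant. The remaining nodes form subtrees attached to these. No branch of such a subtree repeats a type, so each has constant size. Hence $H$ has size $O(|V|)$.

Let $H_j$ be obtained by repeating $j$ times the part of $H$ between $o_1$ and $o_2$. It is a variant because these nodes have the same type. After any filling of the holes, its size as a tree increases strictly with $j$. ∎

**Lemma 4.11.** *There is an injective map $\kappa$ on $V$ such that each $\kappa t$ is a variant of the cap of $t$ in which every hole labelled $u$ is filled with $\kappa u$. Caps without a repetition are left unchanged. The set $\kappa V$ has $O(|V|^4)$ distinct subterms.*

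*Proof.* If the cap of $t$ has a repetition, let $\hat t$ be a new variable $y_t$. Otherwise let $\hat t$ be the cap with every hole $u$ filled with $\hat u$. Substituting $s$ for each $y_s$ turns $\hat t$ back into $t$, so $t\mapsto\hat t$ is injective.

Instantiate the variables $y_t$ in order of increasing size of $t$. When $y_t$ is reached, the labels in its cap already have ground images. By Lemmas 4.5 and 4.10, one of the first $|V|^2+1$ variants, filled with these images, keeps the map injective. It adds $O(|V|^3)$ nodes. A cap without a repetition has constant size. ∎

Define $x\sigma'=\kappa(x\sigma)$. The map $\kappa$ preserves states and fixes the names in $V$. The cap of a member of $B_{r-1}$ has a single node, so $\kappa$ satisfies (S1) and (S2). It maps $B_r$ onto $B'_r$ and $A$ onto $A'$, and its inverse also satisfies (S1) and (S2). Since variants keep all hole labels, induction gives
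$$s,t\in V\ \text{ and }\ s\in\mathit{St}(t)\quad\Longrightarrow\quad\kappa s\in\mathit{St}(\kappa t).\tag{1}$$

It remains to compare deducibility under $\sigma$ and $\sigma'$. Fix one system and put
$$D_i=\{v\in\mathit{St}(T_i)\mid v\text{ is not a variable},\ v\sigma\in\Delta_i,\ v\sigma'\in\Delta'_i\},$$
$$\Gamma_i=\mathrm{Gen}(D_i\sigma)\subseteq\Delta_i,\qquad \Gamma'_i=\mathrm{Gen}(D_i\sigma')\subseteq\Delta'_i.$$
These sets increase with $i$.

**Lemma 4.12.** *Assume $\Delta_{i-1}\subseteq\Gamma_i$.*

1. *If $s\notin A_i$ is a subterm of a member of $\Gamma_i\cup T_i\sigma$, then $s$ and its children are in $\Gamma_i$.*
2. *If moreover $\kappa(\Gamma_i\cap B_r)\subseteq\Delta'_i$, then $\Gamma_i=\Delta_i$.*

*If $\sigma'$ is a solution, the same holds with $\sigma$ and $\sigma'$ exchanged and $\kappa$ replaced by its inverse.*

*Proof.* (1) Either $s$ is composed from members of $\Gamma_i$, or it is a subterm of $T_i\sigma$. In the second case it lies in $x\sigma$ for some $x\in\mathcal V(T_i)$, and hence in a member of $\Delta_{i-1}$. By Lemma 4.2, $s$ and its children are in $\Delta_{i-1}\subseteq\Gamma_i$.

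(2) We first note the following.

> (∗) Let $w\in\Delta_i\cap B_r$ be a subterm of a member of $\Gamma_i\cup T_i\sigma$. If $\kappa w\in\Delta'_i$, then $w\in\Gamma_i$.

If $w\notin A_i$, this is item 1. Otherwise $w=v\sigma$ for a non-variable $v\in\mathit{St}(T_i)$, and $v\sigma'=\kappa w$ shows that $v\in D_i$.

By (∗), $T_i\sigma\subseteq\Gamma_i$. So it suffices to show that $\Gamma_i$ is closed under decomposition. Suppose that a rule instance $\theta$ has its premises in $\Gamma_i$ and its conclusion outside $\Gamma_i$. Split the premises as in Lemma 2.1, with $G=D_i\sigma$. Define $x\theta'=\kappa(x\theta)$ if $x\theta\in B_r$, and let $x\theta'$ be a member of $T_i\sigma'$ otherwise.

If $x\theta\in\Gamma_i$, then $x\theta'\in\Delta'_i$ by hypothesis. Let $g$ be one of the terms with $g\theta\in G$. Since $r\ge d$, (S2) shows that every subterm $g_0$ of $g$ satisfies $g_0\theta\in B_r$ and $g_0\theta'=\kappa(g_0\theta)$. In particular $g\theta'\in\Delta'_i$.

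Thus all premises $l_j\theta'$ are in $\Delta'_i$, and so is the conclusion $l_0\theta'$. As $l_0$ is a subterm of some $g$, we have $l_0\theta\in B_r$ and $\kappa(l_0\theta)=l_0\theta'$. By (∗), $l_0\theta\in\Gamma_i$, a contradiction.

We used only (S1), (S2) and the fact that $\sigma$ is a solution. This gives the last assertion. ∎

**Lemma 4.13.** *The substitution $\sigma'$ is a solution, and $\kappa$ restricts to an $r$-similarity. In each system, $\Delta_i=\Gamma_i$ and $\Delta'_i=\Gamma'_i$ for all $i\ge1$.*

*Proof.* *No deduction is lost.* We show that $t\in V\cap\Gamma_i$ implies $\kappa t\in\Gamma'_i$, by induction on the size of $t$. This is clear if $t\in D_i\sigma$. Otherwise no node of the cap of $t$ carries a member of $D_i\sigma\subseteq V$. All heads in the cap are then public, and all its labels are in $\Gamma_i$. The same holds for its variants, so the induction hypothesis applies.

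By Lemma 4.12(2) and induction on $i$, we get $\Delta_i=\Gamma_i$. Hence $\kappa(V\cap\Delta_i)\subseteq\Delta'_i$, and in particular $u_i\sigma'\in\Delta'_i$. This holds in every system. Also $\Theta$ still holds, because $\kappa$ fixes numbers. So $\sigma'$ is a solution.

*No deduction is gained.* We prove $\Delta'_i=\Gamma'_i$ by induction on $i$. The induction hypothesis gives $\Delta'_{i-1}\subseteq\Gamma'_i$, so Lemma 4.12 applies to $\sigma'$. It suffices to show that
$$t\in B_r\ \text{ and }\ \kappa t\in\Gamma'_i\quad\Longrightarrow\quad t\in\Delta_i.\tag{2}$$
We use induction on the size of $t$.

- If $\kappa t\in D_i\sigma'$, then $t\in D_i\sigma$ by injectivity.
- Suppose that $t$ is active and $\kappa t\notin D_i\sigma'$. Then $\kappa t$ has a public head and children in $\Gamma'_i$. By (S2) and induction, $t$ has a public head and children in $\Delta_i$.
- Suppose that $t$ is not active. If $\lambda(t)=1$, we are done. Otherwise let $s$ be its witness, with an active child $w$ of level $\lambda(t)$. By (1) and injectivity, $\kappa s$ is a non-active subterm of $\kappa t$. Variants keep the holes directly below the root, so $\kappa w$ is a child of $\kappa s$. Lemma 4.12(1) gives $\kappa w\in\Gamma'_i$. By induction, $\lambda(t)=\lambda(w)\le i$.

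This proves (2). The two parts together show that $\kappa$ preserves levels on $B_r$, which gives (S3). Condition (S4) holds because $\kappa$ fixes numbers. ∎

*Proof of Theorem 4.4(3).* By Lemmas 4.11 and 4.13, only the lengths of names remain to be bounded. Let $\bar c$ list the numbers occurring in $S\sigma'$. We seek replacements $\bar c'\equiv_r\bar c$ that leave the numbers in $S$ unchanged and still satisfy $\Theta$.

There are polynomially many forms of weight at most $r$. The requirements therefore form a linear system of polynomial size, in which congruences are expressed with extra integer unknowns. It has the solution $\bar c$. A solvable system of linear equations and inequalities over $\mathbb Q$ or $\mathbb Z$ has a solution of polynomial bit size [Schrijver 1986, Chapters 10 and 17]. Choose such a solution $\bar c'$.

Extend the injection $\bar c\mapsto\bar c'$ to a class-preserving permutation of names that fixes the names in $S$ and gives short names to the other names of $\sigma'$. This permutation preserves states and commutes with deduction. It thus turns $\sigma'$ into an $r$-similar solution of the required size. ∎

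### 4.6 A decision procedure in NP-time

*Proof of Theorem 4.1.* By Theorem 4.4(1) and (3), if there is an attack, there is one of polynomial size. Guess such a substitution. Check $\Theta$ directly, the constraints by Lemma 2.2, and $\phi$ by Theorem 4.4(2). ∎

## 5. Encryption cycles

### 5.1 Key cycles and key orderings

We adopt the setting of CCZ. The deduction rules are the Dolev–Yao rules. There is a class $\mathsf{Key}$, and a ground term is *well-sorted* if the second argument of every $\mathrm{enc}$ in it is a name of that class. Attacks must make the terms of the scenario well-sorted and map designated key variables to keys.

These are regular conditions, and we let $h$ record them. They do not affect deducibility between well-sorted terms, since a minimal Dolev–Yao derivation uses only subterms of its hypotheses and conclusion.

Fix one system of the scenario. CCZ evaluate their predicates on a set $L\supseteq T_n$ of terms over the variables of the system. By appending a constraint $L\Vdash l$ with $l\in L$, we may assume $L=T_n$.

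A key is *hidden* if it occurs in $T_n\sigma$ and is not in $\Delta_n$. Write $s\sqsubseteq t$ if $s$ is reached from $t$ through components of pairs and first arguments of $\mathrm{enc}$. The following definitions of CCZ refer to the well-sorted members of $\Delta_n$.

- For hidden keys $k,k'$, we say that $k$ *encrypts* $k'$ if $\mathrm{enc}(m',k)\sqsubseteq m$ for some such member $m$, with $k'\in\mathit{St}(m')$. Another version requires $k'\sqsubseteq m'$; either may be used.
- $P_{skc}$ (*strict key cycle*) says that this relation has a cycle.
- An occurrence is in *plain-text position* if it lies in the first argument of an encryption. It is *protected* by $k$ if it lies in the first argument of an $\mathrm{enc}$ with key $k$. The predicate $P_{kc}$ (*key cycle*) says that there is no strict order on hidden keys under which every plain-text occurrence of a hidden key is protected by a smaller hidden key.

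Compatibility with a given key ordering is a first-order statement about "encrypts" and an event symbol listing the ordering. It needs no separate treatment.

**Theorem 5.1.** *For the Dolev–Yao rules with atomic symmetric keys, Theorem 4.1 remains true when $\phi$ may also use $P_{kc}$, $P_{skc}$ and the relation "encrypts" as atoms.*

CCZ show NP-hardness already for the single atom $P_{kc}$.

### 5.2 Decision results

**Lemma 5.2.** *The construction of Section 4.5 preserves the hidden keys, the relation "encrypts", and the truth values of $P_{kc}$ and $P_{skc}$.*

*Proof.* By Lemma 4.2, hidden keys are names occurring in $T_n$. Their levels are preserved, so $\sigma$ and $\sigma'$ have the same hidden keys.

Consider the path to an occurrence of a hidden key. Cut it at the encryptions under hidden keys through which it passes. Its *outline* records, in order, the keys of these encryptions, the argument taken at each, the set of directions on each segment, and the key reached. The definitions above depend only on the set of outlines of well-sorted deducible terms.

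We show by induction that $t$ and $\kappa t$ have the same outlines, for $t\in V\cap\mathit{St}(T_n\sigma)$. If $t$ is active, then $\kappa$ commutes with its head, and a child is a hidden key exactly when its image is that key. So the induction hypothesis applies to the children.

If $t$ is not active, Lemma 4.2 shows that all heads in its cap are public and all its labels are deducible. Every node or hole of the filled cap, and of its filled variant, therefore carries a deducible term. In particular, no node is a hidden key or an encryption under one. The outlines of $t$ are thus obtained from those of the labels by adding the route of the hole to the first segment. Variants have the same pairs (label, route), so $\kappa t$ has the same outlines.

By Lemma 4.13, $\Delta_n=\mathrm{Gen}(D_n\sigma)$ and $\Delta'_n=\mathrm{Gen}(D_n\sigma')$. Performing the same compositions on both sides gives terms with the same state and the same outlines, since composition never creates an encryption under a hidden key. The final permutation of names fixes the hidden keys. ∎

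**Lemma 5.3.** *Given a well-sorted solution, the relation "encrypts" and the values of $P_{kc}$ and $P_{skc}$ are computable in polynomial time.*

*Proof.* Lemma 2.2 gives the hidden keys and the deducible subterms of $T_n\sigma$. A path to a hidden key in a well-sorted deducible term has two parts. The second is a path inside a deducible subterm of $T_n\sigma$. The first is built by the intruder and passes no encryption under a hidden key. It can be any sequence of directions of pairing, $\mathrm{enca}$ and $\mathrm{sign}$, and may also use $(\mathrm{enc},1)$ if some key is deducible.

All these paths are represented by the DAG of $T_n\sigma$ with one extra vertex carrying loops. So "encrypts" and $P_{skc}$ reduce to graph reachability.

For $P_{kc}$ we use the iteration of CCZ, which they relate to Janvier [2006]. Let $K_0=\emptyset$. Let $K_{j+1}$ consist of the hidden keys all of whose plain-text occurrences are protected by a member of $K_j$. Each step is a reachability computation, and the sequence increases.

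If it reaches all hidden keys, ordering them by first appearance refutes $P_{kc}$. Conversely, if some order refutes $P_{kc}$, induction along that order shows that every hidden key is reached. ∎

*Proof of Theorem 5.1.* Given an attack $\sigma$, record the values of the new atoms in additional event lists. This does not change $S$, and it turns $\phi$ into an ordinary fixed property. Theorem 4.4 gives a small solution satisfying that property. It is well-sorted because states are preserved. By Lemma 5.2 the recorded values are correct for it, so it is an attack.

The algorithm guesses this solution and checks it as in Section 4.6, first computing the new atoms by Lemma 5.3. ∎

## 6. Authentication-like properties and timestamps

The Boolean structure at the top of a property need not be fixed.

**Corollary 6.1.** *In the setting of Theorem 4.1 or 5.1, fix properties $\psi_1(\bar y),\dots,\psi_m(\bar y)$. The input is a scenario and a Boolean combination $\Phi$ of instances $\psi_j(\bar t)$, where the $\bar t$ are terms over the variables of the scenario. Deciding whether some solution $\sigma$ satisfies $\Phi\sigma$ is in NP.*

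*Proof.* Guess truth values for the instances that make $\Phi$ true. List the tuples of the true and false instances of $\psi_j$ under new event symbols $\mathsf{Yes}_j$ and $\mathsf{No}_j$. Apply the theorem to the fixed property
$$\bigwedge_j\forall\bar y\ \big((\mathsf{Yes}_j(\bar y)\to\psi_j(\bar y))\wedge(\mathsf{No}_j(\bar y)\to\neg\psi_j(\bar y))\big).\qquad∎$$

Taking $\psi_1$ to be $y_1=y_2$ gives the authentication logic of CCZ over the variables of the system. Their timed constraints are the component $\Theta$, with $\mathsf{Time}$ public. These can now be combined with each other, with key cycles and their absence, and with quantified statements about the intruder's knowledge. For instance, it is in NP to decide whether some execution meets given deadlines, violates agreement, and produces no key cycle.

## 7. Necessity of the hypotheses

**Proposition 7.1.** *Consider the Dolev–Yao rules with a private class of names, and $p=1$.*

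1. *If $\phi$ is part of the input, the attack problem is not elementary recursive.*
2. *Without monotonicity, for each odd $k$ there is a fixed property whose attack problem is $\Sigma^P_k$-hard, even on ground systems.*
3. *Without origination, some fixed property has an undecidable attack problem.*
4. *The same undecidability holds with both conditions, if the subterm relation is added to the atoms.*

*Proof.* (1) The first-order theory of any injective binary function on an infinite set is not elementary recursive [Ferrante and Rackoff 1979, Chapter 8]. Every sentence about pairing is a property.

(2) Take a quantified Boolean formula with $k$ alternating blocks, the first and last existential, a matrix in conjunctive normal form, and variables $1,\dots,n$. With private names $c,a_1,\dots,a_n$, use the constraints
$$\{c\}\cup\{a_j\mid j\ne i\}\ \Vdash\ c\qquad(1\le i\le n).$$
A message $y$ encodes the assignment that makes $i$ true when $\neg\mathsf K(i,y)$. Every assignment is encoded by some message: pair $c$ with the names $a_i$ of its true variables.

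Event lists describe the clauses, their literals, and the blocks. A fixed formula $\exists y_1\forall y_2\cdots\exists y_k\,\psi$ then says that every clause has a true literal, where the variables of block $j$ are read from $y_j$.

(3) We reduce from Post's correspondence problem with non-empty words, following the method used for term algebras by Venkataraman [1987] and Treinen [1992]. Build a graph with a distinguished vertex $q_0$ and one cycle through $q_0$ for each pair of words, the cycles being otherwise disjoint. Each cycle spells its first word on edges of kind 1, and then its second word on edges of kind 2. Vertices and letters are names, and two event symbols list the edges.

A configuration is a term $\langle q,\langle u,v\rangle\rangle$. An edge of kind 1 from $q$ to $q'$ with letter $a$ leads to $\langle q',\langle\langle a,u\rangle,v\rangle\rangle$. An edge of kind 2 acts on $v$ in the same way. The initial configuration is $\langle q_0,\langle e,e\rangle\rangle$, for a fixed name $e$.

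Use the single constraint $\{x\}\Vdash x$, and let $M(w)$ stand for $\mathsf K(1,\mathrm{priv}(w))$. The fixed property says that:

- $M$ contains $\langle q_0,\langle u,u\rangle\rangle$ for some $u\ne e$;
- every non-initial configuration in $M$ has a predecessor in $M$.

Passing to a predecessor decreases the total size of the two words. So if the property holds, following predecessors leads to the initial configuration and gives a solution of the Post instance. Conversely, given such a solution, let $x$ be the tuple of the terms $\mathrm{priv}(w)$ for the configurations $w$ along it. Then $M$ contains exactly these configurations.

(4) Use a trivial ground system, quantify $x$ existentially, and let $M(w)$ say that $\mathrm{priv}(w)$ is a subterm of $x$. ∎

## 8. Conclusions

For a bounded number of sessions and a fixed subterm deduction system, the search for an attack is in NP for every fixed first-order property. For the Dolev–Yao rules with atomic symmetric keys, this includes properties that mention key cycles. The number of distinct subterms needed in an attack is $O(|S|^4)$ for every such property. The hidden constant, and the degree of the polynomial needed to check the attack, depend on the property.

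The proof relies on messages being free terms, so it does not cover exclusive or or Diffie–Hellman exponentiation. Nor does it cover properties that alternate quantifiers over executions, such as trace equivalence.
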